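# Adapt and Forget: Minimax Tracking by Adam under Heavy-Tailed Noise, and the Price of a Small $\epsilon$

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahu, Sarkar, Hogan and Wells proved a high-probability tracking bound for Adam under sub-Gaussian noise and a monotonicity condition on the preconditioned gradient. Their error floor does not vanish with the drift. We prove a tracking bound for the same algorithm that needs only strong convexity, smoothness and a finite $p$-th noise moment, $p\in(1,2]$. For any fixed $\beta_1\le\beta_2$ and small drift $\Delta$, tuning $(\alpha,\epsilon)$ gives an error of order $(\sqrt d\,\sigma/\mu)^{p/(2p-1)}(\Delta\log(1/\delta))^{(p-1)/(2p-1)}$ with probability $1-\delta$. This is minimax optimal up to a factor depending only on $\beta_1$, whereas SGD with any constant stepsize pays a power of $1/\delta$. For finite variance in one dimension, we also determine Adam's best high-confidence error for every $\epsilon\le\sigma$. As $\epsilon$ decreases, its order deteriorates from $\Delta^{1/3}$ to $\Delta^{1/4}$, and no choice of $\alpha$ and $\beta_2$ prevents this.

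## 1 Introduction

We study the problem of following the minimizers
$$
\theta_t^\star\in\operatorname*{arg\,min}_{\theta\in\Theta}G_t(\theta),\qquad G_t(\theta)=\mathbb E_{X\sim\Pi_t}[g(\theta,X)],\tag{Opt}
$$
from one sample per step. The law $\Pi_t$ changes with time, and $\Theta\subset\mathbb R^d$ is compact and convex with diameter at most $R$.

The main theorem of Sahu, Sarkar, Hogan and Wells [1, Theorem 3.1] treats projected Adam [2] on (Opt). It assumes $L$-smoothness, $\sigma$-sub-Gaussian noise, and strong monotonicity of the *preconditioned* mean gradient with modulus $\mu_A$. If the minimizer moves by at most $\Delta$ per step, their bound on the squared error over a horizon $T$ has a floor of order
$$
\frac{\Delta^2}{\mu_A^2\alpha^2}+\frac{\beta_1^2L^2R^2}{\mu_A^2\epsilon^2}+\frac{(1-\beta_1)\sigma^2(d+\log\frac T\delta)}{\mu_A^2\epsilon^2}+\frac{1-\beta_2}{\mu_A^2\epsilon^4}\Big[L^2R^2+\sigma^2\big(d+\log\tfrac T\delta\big)\Big]^2.\tag{1.1}
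$$

This result has two limitations. First, $\mu_A\le L/\epsilon$, so the second term is at least $\beta_1^2R^2$. At $\beta_1=0.9$ the floor is therefore of the order of the trivial bound $R^2$ or larger. Second, the monotonicity condition forces each diagonal entry of the preconditioner to be at least $\mu_A/L$ almost surely. The stochastic gradients must then be bounded, which excludes even Gaussian noise. The authors of [1] also leave minimax optimality open. We ask:

> *Can Adam, without explicit clipping, track a moving minimizer as accurately as any algorithm when the noise has only a few moments, and what does this require of $\epsilon$?*

**Our contributions.**

1. **A tracking bound under heavy tails.** Theorem 3.1 has logarithmic confidence dependence under a $p$-th moment assumption. It holds under ordinary strong convexity, and also under the condition of [1]. Its floor does not involve $R$, and the two first-moment terms of (1.1) are absent.

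2. **Minimax optimality and a separation from SGD.** The tuned bound (Corollary 3.2) matches a lower bound for all algorithms in $\Delta,\sigma,\mu,d$ and $\delta$. Constant-stepsize SGD provably fails to match it (Theorem 3.3).

3. **The exact dependence on $\epsilon$.** For diagonally dominant objectives, we prove a bound that grows only logarithmically as $\epsilon\to0$ (Theorem 4.1). A matching lower bound shows that $\epsilon\gtrsim\sigma$ is necessary for the minimax rate (Theorem 4.2).

### 1.1 Related Work

Cutler, Drusvyatskiy and Harchaoui [3] bound the tracking error of SGD in expectation, and with high probability under light tails. Momentum SGD is treated in [4]. Zheng, Jin and Guo [5] give mean-square tracking bounds for Adam with bounded gradients and small $\alpha$, $\beta_1$ and $1-\beta_2$. Under drift and heavy tails, Sankararaman and Narayanaswamy [6] prove regret bounds for explicitly clipped SGD.

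The heavy-tail analyses of Adam known to us concern a fixed objective. The view of Adam as implicit clipping appears in [7], and [8] shows that unclipped adaptive methods can have poor confidence dependence. Jin, Liang and Zou [9] show that Adam has a better polynomial dependence on $1/\delta$ than SGD for nonconvex stationarity. Jin, Zhou, Bai and Wang [10] find the exact stationarity rates for fixed $\epsilon$ and $\beta_2=1-1/T$. Kim and Fan [11] obtain optimal expected stationarity rates by scaling $\epsilon$ with the noise, which is the closest precedent for our choice of $\epsilon$.

Our proofs build on several known ideas. Our auxiliary iterate is a nonlinear version of the usual one for heavy-ball momentum [12]; see [10] for another version for Adam. The balance between bias and bounded influence follows Catoni [13], and logarithmic telescoping of the second moment is standard [14]. The minimax lower bound adapts the two-point construction of [15]. One of our hard instances for Adam uses rare large gradients in the manner of [16].

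## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, $x_+=\max\{x,0\}$ and $\log_+x=\log\max\{e,x\}$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ are positive and universal. For $\delta\in(0,1)$, put $\ell=\log(e/\delta)$.

### 2.1 Problem setup

We use the predictable model of [1]. The samples $X_t$ are adapted to a filtration $(\mathcal F_t)$, and $\Pi_t$ is the conditional law of $X_t$ given $\mathcal F_{t-1}$. The stochastic gradient is
$$
g_t=\nabla_\theta g(\theta_{t-1},X_t)=\bar g_t(\theta_{t-1})+\xi_t,\qquad \bar g_t=\nabla G_t,\qquad \mathbb E_{t-1}\xi_t=0 .
$$
Let $e_t=\theta_t-\theta_t^\star$ and $\Delta_t=\|\theta_{t+1}^\star-\theta_t^\star\|$. The next two assumptions hold throughout.

**Assumption 2.1 (Predictability and smoothness).** The minimizer $\theta_t^\star$ is $\mathcal F_{t-1}$-measurable, and $\|\bar g_t(\theta)\|\le L\|\theta-\theta_t^\star\|$ on $\Theta$.

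**Assumption 2.2 (Finite $p$-th moment).** For some $p\in(1,2]$ and $\sigma>0$, we have $\mathbb E_{t-1}|\xi_{t,i}|^p\le\sigma^p$ for all $t$ and $i$.

The assumptions of [1] imply both, with $p=2$. The noise coordinates may be dependent. Note that $\mathbb E_{t-1}\|g_t\|^p\le\Gamma^p$, where $\Gamma=LR+d^{1/p}\sigma$.

The algorithm is that of [1], with bias correction and Euclidean projection. From $\theta_0\in\Theta$ and $m_0=v_0=0$, with coordinatewise operations,
$$
\begin{gathered}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
\hat m_t=\frac{m_t}{1-\beta_1^t},\quad \hat v_t=\frac{v_t}{1-\beta_2^t},\quad \hat u_t=\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon},\quad \theta_t=\mathcal P_\Theta(\theta_{t-1}-\alpha\hat u_t).
\end{gathered}\tag{Adam}
$$
All upper bounds assume $0\le\beta_1\le\beta_2<1$ and $\beta_2>0$. We abbreviate
$$
K=\frac1{1-\beta_1},\qquad n=\frac1{1-\beta_2},\qquad \eta=\frac\alpha\epsilon,\qquad B=\epsilon\sqrt n,\qquad t_0=\lceil n\log(2n)\rceil .
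$$
The quantity $B$ will act as a clipping level.

## 3 Theoretical Results

### 3.1 Tracking under heavy-tailed noise

We consider two curvature conditions, each required for all $t$ and all $\theta\in\Theta$:
$$
\langle\theta-\theta_t^\star,\bar g_t(\theta)\rangle\ge\mu\|\theta-\theta_t^\star\|^2,\tag{SM}
$$
$$
\langle\theta-\theta_t^\star,\epsilon\widetilde P_t\,\bar g_t(\theta)\rangle\ge\mu\|\theta-\theta_t^\star\|^2,\qquad \widetilde P_t=\operatorname{Diag}\big(\sqrt{\mathbb E_{t-1}v_t}+\epsilon\big)^{-1}.\tag{ASM}
$$
Condition (SM) follows from $\mu$-strong convexity and does not involve the algorithm. Condition (ASM) follows from the adaptive strong monotonicity of [1], with $\mu=\epsilon\mu_A$. In both cases $\kappa:=L/\mu\ge1$.

**Theorem 3.1 (High-probability tracking bound).** There are universal constants $c_0,C_0>0$ with the following property. Suppose that either

- **(a)** (SM) holds, $\ \eta\le c_0\mu/(L^2n\ell)$, and $B\ge C_0(\kappa^2n)^{1/p}\,\Gamma$; or
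- **(b)** $p=2$, (ASM) holds, $\ \eta\le c_0\mu/(L^2K)$, $\ B\ge C_0\sqrt K\kappa(LR+\sigma)$, and $n\ge C_0\kappa K$.

Put $\rho=e^{-\eta\mu/12}$. Then for each $t\ge t_0$, with probability at least $1-\delta$,
$$
\|e_t\|\lesssim\rho^{t-t_0}\|e_{t_0}\|+\sum_{k=t_0}^{t-1}\rho^{t-1-k}\Delta_k+\sqrt{\frac d{1-\beta_1}}\left[\frac{\alpha\ell}{\sqrt{1-\beta_2}}+\frac{\sigma^p}\mu\Big(\frac{\sqrt{1-\beta_2}}\epsilon\Big)^{p-1}\right].\tag{3.1}
$$

The proof is in Appendix A. Replacing $\delta$ by $\delta/T$ makes the bound uniform over $t_0\le t\le T$.

**Comparison with [1].** In case (b) with $\Delta_t\le\Delta$, the floor for the squared error is
$$
\frac{\Delta^2}{\mu_A^2\alpha^2}+\frac d{1-\beta_1}\left[\frac{\alpha^2\ell^2}{1-\beta_2}+\frac{(1-\beta_2)\sigma^4}{\mu_A^2\epsilon^4}\right].
$$
The two middle terms of (1.1) have been replaced by a term that vanishes with $\alpha$. The last term no longer contains $R$ or $\delta$. In exchange, we impose $\beta_1\le\beta_2$ and the hyperparameter conditions in (b), which are more restrictive than the stepsize condition of [1]. Case (a) removes adaptive strong monotonicity altogether and allows infinite variance.

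### 3.2 Minimax optimality and separation from SGD

Define
$$
r_p(x)=\Big(\frac{\sqrt d\,\sigma}{\mu}\Big)^{\frac p{2p-1}}(\Delta x)^{\frac{p-1}{2p-1}} .
$$

**Corollary 3.2 (Tuned Adam).** Assume (SM) and $\Delta_t\le\Delta$, and fix $\beta_1\le\beta_2$. Suppose that
$$
\varrho:=\Big(\frac{\mu\Delta\ell}{\sigma\sqrt{Kd}}\Big)^{\frac p{2p-1}}\le\frac{c\,\sigma^p}{\kappa^2n\,\Gamma^p}
$$
for a sufficiently small universal $c$. Take $\epsilon=\sigma\varrho^{-1/p}/\sqrt n$ and $\alpha=\epsilon\varrho/(\mu\ell)$. Then for each $t\ge t_0+12(\ell/\varrho)\log_+(R/r_p(\ell))$, with probability at least $1-\delta$,
$$
\|e_t\|\lesssim K^{\frac p{4p-2}}\,r_p(\ell).
$$

*Proof.* Here $\eta\mu=\varrho/\ell$ and $B=\sigma\varrho^{-1/p}$, so case (a) applies. The drift sum in (3.1) is $O(\Delta\ell/\varrho)$. The quantity $\Delta\ell/\varrho$ and the two noise terms all equal $\sqrt{Kd}\,\sigma\varrho^{1-1/p}/\mu=K^{p/(4p-2)}r_p(\ell)$. The initial term is at most $r_p(\ell)$. ∎

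The hypothesis holds for all small $\Delta$, including at the default values $(\beta_1,\beta_2)=(0.9,0.999)$. With this tuning, Adam behaves like momentum SGD on typical gradients, and its second moment limits the effect of outliers.

Our lower bounds use *location problems*. In these, $g(\theta,X)=\frac\mu2\|\theta-X\|^2$, the $X_t$ are independent with means $\theta_t^\star\in\operatorname{int}\Theta$, Assumption 2.2 holds, and $\Delta_t\le\Delta$. They satisfy Assumption 2.1 and (SM) with $L=\mu$.

**Theorem 3.3 (Lower bounds).** Let $\Theta$ be the ball of diameter $R$ centered at $\theta_0=0$. Let $\delta\le1/50$, $\ 16\Delta\ell\le r_p(\ell)\le R$ and $T\ge R/\Delta$.

1. For every estimator $\theta_T$ based on $X_1,\dots,X_T$, some location problem gives $\|e_T\|\ge r_p(\ell)/16$ with probability greater than $\delta$.
2. For projected SGD with any constant stepsize, some location problem gives $\|e_T\|\ge\frac1{16}\min\{R/4,\ r_p(\delta^{-1/(p-1)})\}$ with probability greater than $\delta$.

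The proof is in Appendix C. For $p=2$ and small drift, tuned Adam has the optimal error $(d\sigma^2\Delta\log(1/\delta)/\mu^2)^{1/3}$. The worst-case error of optimally tuned SGD is at least of order $(d\sigma^2\Delta/(\mu^2\delta))^{1/3}$.

## 4 Tracking with a small stabilization parameter

Corollary 3.2 takes $\epsilon$ above the noise level, whereas common practice takes it far below. We now study that regime for $p=2$.

**Assumption 4.1 (Diagonal dominance).** The set $\Theta$ is a product of intervals, and there is $\tau\in[0,1)$ with the following property. For all $t$ and $\theta\in\Theta$, writing $e=\theta-\theta_t^\star$,
$$
\operatorname{sign}(e_i)\,\bar g_{t,i}(\theta)\ge\mu\big(|e_i|-\tau\|e\|_\infty\big)\qquad\text{whenever }|e_i|>\tau\|e\|_\infty .
$$

This holds if the Hessians satisfy $H_{ii}\ge\mu$ and $\sum_{j\ne i}|H_{ij}|\le\tau H_{ii}$. For $d=1$, (SM) gives it with $\tau=0$.

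**Theorem 4.1 (Tracking for arbitrarily small $\epsilon$).** Let $p=2$ and $\Delta_t\le\Delta$ with $\Delta>0$, and suppose Assumption 4.1 holds. Put $S=\sigma+LR$. Let $\alpha>0$, $\beta_2\ge1/2$ and $0<\epsilon\le S$, and define
$$
\ell_T=\log\frac{edTS}{\delta\epsilon},\qquad
\mathcal E=\frac{\Delta S}{\alpha\mu}+\frac S\mu\sqrt{\frac Kn}+\Delta n\ell_T+\frac{\sqrt K\,\alpha n\ell_T}{1+B/S}.
$$
With probability at least $1-\delta$, for all integers $j\ge1$ and all $t$ with $t_0+j\lceil R/\Delta\rceil\le t\le T$,
$$
\|e_t\|_\infty\le\tau^jR+\frac{C\mathcal E}{1-\tau}.
$$

The first two terms of $\mathcal E$ are the tracking lag and the bias of normalization. The third is the drift accumulated while an outlier is being forgotten. The fourth is the distance Adam can travel in the wrong direction, and it is the term that a larger $\epsilon$ reduces.

The bound is sharp after tuning. Let $d=1$, $p=2$, $\Theta=[-\sigma/\mu,\sigma/\mu]$ and $\theta_0=0$. Let $\mathcal R(\alpha,\beta_1,\beta_2,\epsilon)$ be the infimum of those $r$ for which
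$$
\mathbb P\Big(\max_{T/2\le t\le T}|e_t|>r\Big)\le\delta\quad\text{on every location problem.}
$$

**Theorem 4.2 (The price of a small $\epsilon$).** Fix $\beta_1\in[0,1)$. In this theorem, constants depend only on $\beta_1$. Suppose $\omega:=\mu\Delta\ell/\sigma\le c$, $\ T\ge C\sigma/(\mu\Delta)$, $\ 0<\epsilon\le\sigma$ and $\delta\le\epsilon/(\sigma T)$. Then
$$
\inf_{\alpha>0,\ \beta_2\in(0,1)}\mathcal R(\alpha,\beta_1,\beta_2,\epsilon)\ \asymp\ r_\epsilon:=\frac\sigma\mu\min\Big\{\omega^{1/4},\ \Big(\frac{\omega\sigma}{\epsilon}\Big)^{1/3}\Big\}.
$$
The lower bound holds with the condition on $\delta$ relaxed to $\delta\le1/50$.

At $\epsilon=\sigma$ this is the minimax rate $(\sigma/\mu)\omega^{1/3}$. A smaller $\epsilon$ costs the factor $(\sigma/\epsilon)^{1/3}$, until the error saturates at $(\sigma/\mu)\omega^{1/4}$. The benefit of increasing $\epsilon$, which [1] inferred from an upper bound, is therefore a property of the algorithm itself. The proofs are in Appendices B and C.

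## 5 Conclusion

Adam tracks a slowly drifting minimizer at the high-probability minimax rate under a moment assumption on the noise. It does so only if $\epsilon$ is at least of the order of the noise. Our tuning uses the problem parameters, and we have not shown that the dependence on $\beta_1$ is sharp. Optimality refers to the coordinatewise noise class of Assumption 2.2; smaller classes may allow a better joint dependence on $d$ and $\delta$. The small-$\epsilon$ analysis does not cover $p<2$ or objectives without diagonal dominance.

## References

[1] S. Sahu, A. Sarkar, C. J. Hogan, M. T. Wells. Adapt or forget: Provable tradeoffs between Adam and SGD in nonstationary optimization. arXiv:2605.04269, 2026.

[2] D. P. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[3] J. Cutler, D. Drusvyatskiy, Z. Harchaoui. Stochastic optimization under distributional drift. JMLR, 2023.

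[4] S. Sahu, C. J. Hogan, M. T. Wells. On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238, 2026.

[5] X. Zheng, Y. Jin, L. Guo. Analysis of Adam algorithms for stochastic dynamic systems. arXiv:2606.28879, 2026.

[6] A. Sankararaman, B. Narayanaswamy. Online robust non-stationary estimation. NeurIPS, 2023.

[7] J. Zhang et al. Why are adaptive methods good for attention models? NeurIPS, 2020.

[8] S. Chezhegov et al. Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. ICML, 2025.

[9] R. Jin, Y. Liang, S. Zou. Why Adam can beat SGD: Second-moment normalization yields sharper tails. arXiv:2603.03099, 2026.

[10] R. Jin, H. Zhou, X. Bai, Z. Wang. The heavy tail behavior of Adam: Sharp rates and a phase transition at $p=6/5$. arXiv:2612.33258, 2026.

[11] J. Kim, C. Fan. Coordinatewise epsilon for Adam under heavy-tailed noise. arXiv:2611.09596, 2026.

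[12] E. Ghadimi, H. R. Feyzmahdavian, M. Johansson. Global convergence of the heavy-ball method for convex optimization. European Control Conference, 2015.

[13] O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. Ann. Inst. H. Poincaré Probab. Statist., 2012.

[14] A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR, 2022.

[15] L. Devroye, M. Lerasle, G. Lugosi, R. I. Oliveira. Sub-Gaussian mean estimators. Ann. Statist., 2016.

[16] S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

# Appendix

## A Proofs for tracking under heavy-tailed noise

### A.1 The influence of a single gradient

Fix a coordinate and drop its index. Put $s_t=\sqrt{v_t}$ and $a_t=\sqrt{\beta_2v_{t-1}}$, so that $s_t^2=a_t^2+g_t^2/n$. Define
$$
\phi(s)=(1-\beta_1)\sum_{j\ge0}\frac{\beta_1^j}{\beta_2^{j/2}s+\epsilon},\qquad u_t=\frac{m_t}{s_t+\epsilon},\qquad w_t=K\beta_1m_t\,\phi(a_{t+1}).
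$$
Ignoring projection and bias correction, $\theta_t-\alpha w_t$ is the point at which Adam would come to rest if all later gradients were zero. The next lemma shows that this point moves by softly clipped gradient steps.

**Lemma A.1 (Influence function).**

1. The function $\phi$ is decreasing and $(s+\epsilon)\phi(s)$ is nondecreasing. Moreover, $\epsilon\phi\le1$ and $1\le(s+\epsilon)\phi(s)\le1+K/n\le2$.
2. We have $K|m_t|\le\sqrt{Kn}\,s_t$ and $u_tw_t\ge0$. Also $K|u_t|\le|u_t+w_t|\le2K|u_t|\le2\sqrt{Kn}$.
3. We have $u_t+w_t=w_{t-1}+\psi_t(g_t)/\epsilon$, where $\psi_t$ is an $\mathcal F_{t-1}$-measurable function. With $q_t=\epsilon\phi(a_t)\in(0,1]$,
$$
|\psi_t(x)-q_tx|\le2\sqrt K\min\{|x|,x^2/B\},\qquad |\psi_t(x)-\psi_t(x')|\le4\sqrt K\min\{|x-x'|,B\}.
$$
4. For the full vectors, $\sum_{t>t_0}\|\hat u_t-u_t\|_\infty\le\sqrt n$.

*Proof.* (1) The monotonicity claims, the lower bound and $\epsilon\phi\le1$ follow term by term. Since $\beta_1/\sqrt{\beta_2}\le\sqrt{\beta_1}$,
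$$
(s+\epsilon)\phi(s)\le\frac{1-\beta_1}{1-\beta_1/\sqrt{\beta_2}}\le1+\frac{1-\sqrt{\beta_2}}{1-\sqrt{\beta_1}}\le1+\frac Kn .
$$
We record two consequences of monotonicity. For $0\le a\le s$,
$$
0\le\phi(a)-\phi(s)\le\phi(a)\frac{s-a}{s+\epsilon},\qquad |\phi'(s)|\le\frac{\phi(s)}{s+\epsilon}.\tag{A.1}
$$

(2) Cauchy–Schwarz gives $m_t^2\le(1-\beta_1)\sum_k\beta_1^{t-k}g_k^2\le(n/K)v_t$. Separating the term $j=0$ of $\phi$ gives $u_t+w_t=Km_t\phi(s_t)$. Now apply (1).

(3) Let $s=s(x)=\sqrt{a_t^2+x^2/n}$. The identity holds with
$$
\psi_t(x)/\epsilon=(K\beta_1m_{t-1}+x)\,\phi(s)-K\beta_1m_{t-1}\,\phi(a_t).\tag{A.2}
$$
Part (2) holds for every value of $g_t$, so $|K\beta_1m_{t-1}+x|\le\sqrt{Kn}\,s$ for all $x$. Hence $\psi_t$ has oscillation at most $4\sqrt KB$. For $x\ne0$,
$$
\psi_t'(x)-q_t=\epsilon\big(\phi(s)-\phi(a_t)\big)+\epsilon(K\beta_1m_{t-1}+x)\,\phi'(s)\frac x{ns}.
$$
By (A.1) and $s-a_t\le|x|/\sqrt n$,
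$$
|\psi_t'(x)-q_t|\le(1+\sqrt K)\frac{|x|/\sqrt n}{s+\epsilon}\le2\sqrt K\min\{1,|x|/B\}.
$$
Integrating from $\psi_t(0)=0$ gives the first inequality. The second follows from $|\psi_t'|\le3\sqrt K$ and the oscillation bound.

(4) For $t\ge t_0$ we have $\beta_1^t\le\beta_2^t\le1/(2n)$. In each coordinate, $\hat u_t$ equals $u_t$ times a factor in $[1-\beta_2^t,1+2\beta_2^t]$. Since $|u_t|\le\sqrt n$, the sum is at most $2n^{3/2}\beta_2^{t_0}\le\sqrt n$. ∎

### A.2 How quickly outliers are forgotten

**Lemma A.2 (Forgetting).** Let $\lambda_k\ge0$ be adapted, with $\mathbb E_{k-1}\lambda_k^p\le\varsigma\le1/(2n)$. Let $x_0=0$ and $x_k=\beta_2x_{k-1}+\lambda_k^2$. For $t'\le t$, put
$$
\Lambda_{t',t}=\log(1+x_{t'})+\sum_{k=t'+1}^t\log(1+\lambda_k^2).
$$
Then
$$
\log(1+x_t)+\frac1n\sum_{k=t'+1}^t\frac{x_{k-1}}{1+x_{k-1}}\le\Lambda_{t',t},\qquad \mathbb E\,e^{p\Lambda_{t',t}/2}\le2e^{\varsigma(t-t')}.
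$$

*Proof.* For the first claim, take logarithms in
$$
1+x_k\le(1+x_{k-1})\Big(1-\frac{x_{k-1}}{n(1+x_{k-1})}\Big)(1+\lambda_k^2)
$$
and sum over $k$. For the second, subadditivity of $x^{p/2}$ gives $\mathbb E_{k-1}(1+\lambda_k^2)^{p/2}\le1+\varsigma$ and $\mathbb E(1+x_{t'})^{p/2}\le1+\varsigma/(1-\sqrt{\beta_2})\le2$. Now condition successively. ∎

### A.3 The one-step recursion

Put
$$
\gamma=\eta\mu,\qquad J=\sqrt{Kd}\,B,\qquad b_0=\sqrt{Kd}\,\sigma^pB^{1-p},\qquad r=\eta J+b_0/\mu,
$$
$$
V(e,w)=\|e-\alpha w\|^2+4\alpha^2\|w\|^2,\qquad W_t=\sqrt{r^2+V(e_t,w_t)}.
$$
Let $Q_t=\operatorname{Diag}(q_{t,i})$. Define $\chi_t=\|Q_t-I\|$ in case (a) and $\chi_t=\|Q_t-\epsilon\widetilde P_t\|$ in case (b). Since $K\le n$, suitable $c_0$ and $C_0$ ensure in both cases that
$$
\eta\le\frac{\mu}{500KL^2},\qquad B\ge800\sqrt K\kappa LR.\tag{A.3}
$$

**Lemma A.3 (One-step recursion).** Let $\gamma_t=\frac\gamma8-\frac54\eta L\chi_t$. Then
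$$
W_t\le(1-\gamma_t)(W_{t-1}+\Delta_{t-1})+C\gamma r+\alpha\|\hat u_t-u_t\|+Z_t,
$$
where $Z_t$ is adapted and
$$
|Z_t|\le92\eta J,\qquad 0\le\mathbb E_{t-1}Z_t\le80\eta b_0,\qquad \mathbb E_{t-1}Z_t^2\le C\eta^2Jb_0 .
$$

*Proof.* Write $e=\theta_{t-1}-\theta_t^\star$, $\ z=\alpha w_{t-1}$, $\ V=V(e,w_{t-1})$, $\ \bar g=\bar g_t(\theta_{t-1})$ and $\psi=(\psi_{t,i}(g_{t,i}))_i$. Note that
$$
\tfrac45\|e\|^2\le V\le2\|e\|^2+6\|z\|^2 .
$$

*Projection.* Let $\theta^\circ=\mathcal P_\Theta(\theta_{t-1}-\alpha u_t)$, $\ e^\circ=\theta^\circ-\theta_t^\star$ and $\nu=\theta_{t-1}-\alpha u_t-\theta^\circ$. Then $\|\nu\|\le\alpha\|u_t\|$ and $\langle\nu,e^\circ\rangle\ge0$. By Lemma A.1(3), $f:=\alpha(u_t+w_t)=z+\eta\psi$. Since $e^\circ-\alpha w_t+\nu=e-f$,
$$
\|e^\circ-\alpha w_t\|^2\le\|e-f\|^2+2\alpha^2\|u_t\|\|w_t\|.
$$
Put $\vartheta=1-1/(2K)$. Lemma A.1(2) gives $\alpha\|u_t\|\le2(1-\vartheta)\|f\|$ and $\alpha\|w_t\|\le\vartheta\|f\|$. Therefore $V^\circ:=V(e^\circ,w_t)$ satisfies
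$$
V^\circ\le\|e-f\|^2+4\vartheta\|f\|^2\le V-\frac2K\|z\|^2-2\eta\langle\tilde e,\psi\rangle+5\eta^2\|\psi\|^2,\tag{A.4}
$$
where $\tilde e=e-z-4\vartheta z$. This vector is $\mathcal F_{t-1}$-measurable, with $\|\tilde e-e\|\le5\|z\|$ and $\|\tilde e\|\le\sqrt{5V}$.

*Mean and fluctuation.* Write $\psi=Q_t\bar g+b+\zeta$, where $\zeta=\psi-\mathbb E_{t-1}\psi$. The function $\Omega(x)=\min\{|x|,x^2/B\}$ satisfies $\Omega(x+y)\le4\Omega(x)+4\Omega(y)$ and $\Omega(x)\le|x|^pB^{1-p}$. Lemma A.1(3) and (A.3) thus give
$$
\|b\|\le8\sqrt K\|\bar g\|^2/B+8b_0\le\mu\|e\|/100+8b_0 .
$$
Comparing $\psi_{t,i}(g_{t,i})$ with $\psi_{t,i}(\bar g_i)$ bounds the variance, and the oscillation bound controls $\zeta$ itself:
$$
\mathbb E_{t-1}\|\zeta\|^2\le16K\sum_i\mathbb E_{t-1}\min\{\xi_{t,i}^2,B^2\}\le16Jb_0,\qquad\|\zeta\|\le4J.\tag{A.5}
$$

*Contraction.* The curvature condition gives $\langle e,Q_t\bar g\rangle\ge(\mu-L\chi_t)\|e\|^2$. Also $10\eta L\|z\|\|e\|\le\gamma\|e\|^2+\|z\|^2/K$ and $3\gamma\le1/K$, by (A.3). Hence
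$$
-\frac2K\|z\|^2-2\eta\langle\tilde e,Q_t\bar g\rangle\le-\frac\gamma2V+\frac52\eta L\chi_tV .
$$
Furthermore,
$$
2\eta\|\tilde e\|\|b\|\le\frac{\gamma V}{20}+36\eta b_0\sqrt V,\qquad 10\eta^2\|Q_t\bar g+b\|^2\le\frac{\gamma V}5+1280\eta^2b_0^2 .
$$
Substituting into (A.4) yields
$$
V^\circ-V\le-2\gamma_tV+36\eta b_0\sqrt V+1280\eta^2b_0^2-2\eta\langle\tilde e,\zeta\rangle+10\eta^2\|\zeta\|^2 .
$$

*Square root.* Let $W=\sqrt{r^2+V}$. By concavity, $\sqrt{r^2+V^\circ}\le W+(V^\circ-V)/(2W)$. Using $W-r\le V/W\le W$ and $\eta b_0\le\gamma r$, we get
$$
\sqrt{r^2+V^\circ}\le(1-\gamma_t)W+C\gamma r+Z_t,\qquad Z_t=\frac{-\eta\langle\tilde e,\zeta\rangle+5\eta^2\|\zeta\|^2}W .
$$
Since $W\ge\eta J$, we have $|Z_t|\le23\eta\|\zeta\|$, and (A.5) gives the three bounds on $Z_t$. Finally, $\sqrt{r^2+V(e,w)}$ is 1-Lipschitz in $e$. Hence $W\le W_{t-1}+\Delta_{t-1}$ and $W_t\le\sqrt{r^2+V^\circ}+\alpha\|\hat u_t-u_t\|$. ∎

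### A.4 Proof of Theorem 3.1

Fix $t\ge t_0$. Let $N=\lceil1/\gamma\rceil\le2/\gamma$ and $k_j=\max\{t_0,t-jN\}$. Put $r_\ell=\eta J\ell+b_0/\mu$, which is the last term of (3.1), and $\Sigma_k=\sum_{i=k+1}^tZ_i$.

*Step 1: the preconditioner.* We claim that with probability at least $1-\delta/2$,
$$
\eta L\sum_{k=k_j+1}^t\chi_k\le\frac j{40}\qquad\text{for all }j\ge1.\tag{A.6}
$$
In case (b), we have $0\le\sqrt{\mathbb E_{k-1}v_{k,i}}-a_{k,i}\le(LR+\sigma)/\sqrt n$. With Lemma A.1(1), this gives $\chi_k\le K/n+(LR+\sigma)/B\le1/(80\kappa)$ for large $C_0$, and (A.6) follows.

In case (a), apply Lemma A.2 with $\lambda_k=\|g_k\|/B$ and $\varsigma=(\Gamma/B)^p$. Then $x_k=\sum_iv_{k,i}/\epsilon^2$. Since $1-q_{k,i}\le a_{k,i}/(a_{k,i}+\epsilon)$, we have $\chi_k^2\le x_{k-1}/(1+x_{k-1})$. By Markov's inequality, outside an event of probability $e^{-j}\delta/2$,
$$
\sum_{k=k_j+1}^t\chi_k^2\le n\Lambda_{k_j,t}\le jn(2\varsigma N+6\ell).
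$$
Cauchy–Schwarz then bounds the left side of (A.6) by
$$
j\sqrt{8\kappa^2n\varsigma+12\gamma\kappa^2n\ell}\le j\sqrt{8/C_0+12c_0}.
$$
This is at most $j/40$ for suitable $c_0$ and $C_0$. A union bound over $j$ proves the claim.

*Step 2: the noise.* Since $e^x\le1+x+x^2$ for $|x|\le1$, Lemma A.3 gives
$$
\mathbb E_{k-1}\exp\big(\pm Z_k/(92\eta J)\big)\le\exp(Cb_0/J).
$$
Apply the maximal inequality for nonnegative supermartingales on $[k_j,t]$, with failure probability $e^{-j}\delta/4$ for each sign. All partial sums starting at $k_j$ are then at most $C\eta b_0jN+C\eta J(j+\ell)$ in absolute value. Each $\Sigma_k$ is a difference of two such sums. Thus, with probability at least $1-\delta/2$,
$$
|\Sigma_k|\le Cj\,r_\ell\qquad\text{for all }j\ge1\text{ and }k_j\le k\le t.\tag{A.7}
$$

*Step 3: unrolling.* Assume (A.6) and (A.7), and let $\Phi_k=\prod_{i=k+1}^t(1-\gamma_i)>0$. Taking $j=\lceil(t-k)/N\rceil$ in (A.6) gives
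$$
\Phi_k\le\exp\big(-\gamma(t-k)/8+j/32\big)\le2\rho^{t-k}.
$$
Lemmas A.3 and A.1(4) yield
$$
W_t\le2\rho^{t-t_0}W_{t_0}+2\sum_{k=t_0}^{t-1}\rho^{t-k}\Delta_k+Cr+\sum_{k=t_0+1}^t\Phi_kZ_k .
$$
The weights $\Phi_k$ are not predictable, so we bound the last sum pathwise. Summation by parts gives
$$
\sum_{k=t_0+1}^t\Phi_kZ_k=\Phi_{t_0}\Sigma_{t_0}+\sum_{k=t_0+1}^t\gamma_k\Phi_k\Sigma_{k-1}.
$$
On the block $k_j<k\le k_{j-1}$ we have $\Phi_k\le2e^{-(j-1)/12}$, $\ |\Sigma_{k-1}|\le Cjr_\ell$ and $\sum|\gamma_k|\le j$. The sum over all blocks is therefore $O(r_\ell)$, and so is the boundary term. Finally, $\|e_t\|\le2W_t$, and Lemma A.1(2) gives $W_{t_0}\le\|e_{t_0}\|+7r$. This proves (3.1). ∎

## B Proofs for a small stabilization parameter

We work under the hypotheses of Theorem 4.1, so $\mathbb E_{k-1}g_{k,i}^2\le S^2$. Put
$$
h=\frac S{\sqrt n},\qquad M=S\sqrt n,\qquad D=\frac M{h+\epsilon}=\frac n{1+B/S}\ge\frac{\sqrt n}2 .
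$$
The main step is to compare Adam with a version whose stabilization parameter is raised by about $h$.

**Lemma B.1 (Progress under a persistent gradient).** There are universal constants $C_1,C_2$ such that the following holds with probability at least $1-\delta$, simultaneously for all $i$, all $t_0\le t'\le t\le T$ and all $H\ge C_1S\sqrt{K/n}$. If $\bar g_{k,i}(\theta_{k-1})\ge H$ for $t'<k\le t$, then
$$
\sum_{k=t'+1}^t\hat u_{k,i}\ge\frac H{28S}\,(t-t'-C_2n\ell_T)_+-C\sqrt KD\ell_T .
$$
The same statement holds with $\bar g$ and $\hat u$ replaced by $-\bar g$ and $-\hat u$.

*Proof.* Drop the index $i$, write $\bar g_k=\bar g_k(\theta_{k-1})$ and $N=t-t'$, and let all sums run over $t'<k\le t$. Define
$$
\pi_k=\phi(a_k+h)\le2D/M,\qquad P=\sum\pi_k,\qquad \check g_k=g_k\mathbf 1\{|g_k|\le M\}.
$$
The weights $\pi_k$ are predictable.

*Step 1: the good event.* We have $|\mathbb E_{k-1}\check g_k-\bar g_k|\le S^2/M=h$. Also $|\pi_k\check g_k|\le2D$ and $\pi_kS^2/(2D)\le h$. Hence
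$$
\mathbb E_{k-1}\exp\Big(-\frac{\pi_k\check g_k}{2D}\Big)\le\exp\Big(-\frac{\pi_k(\bar g_k-2h)}{2D}\Big).
$$
Next apply Lemma A.2 with $\lambda_k=|g_k|/(4M)$, so that $x_k=v_k/(16S^2)$ and $\varsigma=1/(16n)$. Use Markov's inequality and a union bound over coordinates, intervals and signs. With probability at least $1-\delta$,
$$
\sum\pi_k\check g_k\ge\sum\pi_k(\bar g_k-2h)-CD\ell_T,\qquad \Lambda_{t',t}\le\frac N{16n}+C\ell_T,\tag{B.1}
$$
together with the sign-reversed first inequality. The rest of the argument is deterministic and symmetric in the sign.

By Lemma A.2, at most $2n\Lambda_{t',t}$ indices have $a_k>4S$. All others have $\pi_k\ge1/(6S)$. Therefore
$$
P\ge\frac1{7S}(N-C_2n\ell_T)_+ .\tag{B.2}
$$
Each index with $|g_k|>M$ contributes at least $\log(17/16)$ to $\Lambda_{t',t}$, and $1+s_t/\epsilon\le(5S/\epsilon)\sqrt{1+x_t}$. Thus
$$
\#\{k:|g_k|>M\}+\log(1+s_t/\epsilon)\le C(\ell_T+N/n).\tag{B.3}
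$$

*Step 2: removing momentum.* Lemma A.1(2) gives $K\beta_1|m_{k-1}|\le\sqrt{Kn}\,a_k$. By (A.1) and (A.2),
$$
\Big|\frac{\psi_k(g_k)}\epsilon-g_k\phi(s_k)\Big|\le2\sqrt{Kn}\,\frac{s_k-a_k}{s_k+\epsilon}\le2\sqrt{Kn}\log\frac{s_k+\epsilon}{a_k+\epsilon}.
$$
Since $a_k+\epsilon\ge\sqrt{\beta_2}(s_{k-1}+\epsilon)$ and $\beta_2\ge1/2$, these logarithms sum to at most $\log(1+s_t/\epsilon)+N/n$. Lemma A.1(2)–(4) and (B.3) now give
$$
\sum\hat u_k\ge\sum g_k\phi(s_k)-C\sqrt{Kn}\,(\ell_T+N/n).\tag{B.4}
$$

*Step 3: raising the stabilization parameter.* Let $F(v)=h(\sqrt v+\epsilon)^{-2}(\sqrt v+h+\epsilon)^{-1}$. By (A.1) and $2x\le1+x^2$,
$$
|g_k|\big(\phi(s_k)-\phi(s_k+h)\big)\le\frac{2h|g_k|}{(s_k+\epsilon)(s_k+h+\epsilon)}\le h\pi_k+g_k^2F(v_k).
$$
We have $g_k^2=v_k+(n-1)(v_k-v_{k-1})$ and $v_kF(v_k)\le h\pi_k$. Because $F$ is decreasing, $(v_k-v_{k-1})F(v_k)\le\int_{v_{k-1}}^{v_k}F$, whichever endpoint is larger. These integrals telescope, and
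$$
n\int_0^\infty F\le2n\log(1+h/\epsilon)\le2D\big(1+\log(1+h/\epsilon)\big)\le CD\ell_T .
$$
Consequently,
$$
\sum g_k\phi(s_k)\ge\sum g_k\phi(s_k+h)-2hP-CD\ell_T .\tag{B.5}
$$

*Step 4: passing to predictable weights.* Since $|g_k|\phi(s_k+h)\le2\sqrt n$ and $\phi(s_k+h)\le\pi_k$,
$$
g_k\phi(s_k+h)\ge\pi_k\check g_k-M\big(\pi_k-\phi(s_k+h)\big)-2\sqrt n\,\mathbf 1\{|g_k|>M\}.
$$
Lemma A.1(1) gives $\phi(s_k+h)\ge\sqrt{\beta_2}\,\pi_{k+1}\ge(1-1/n)\pi_{k+1}$. Hence
$$
M\sum\big(\pi_k-\phi(s_k+h)\big)\le M\pi_{t'+1}+MP/n\le2D+hP .
$$
Combining this with (B.1) and (B.3)–(B.5), and using $\bar g_k\ge H$, we obtain
$$
\sum\hat u_k\ge(H-5h)P-C\sqrt{K/n}\,N-C\sqrt KD\ell_T .
$$
For large $C_1$ we have $H-5h\ge H/2$ and $C\sqrt{K/n}\le H/(28S)$. The lemma follows from (B.2) and $N\le(N-C_2n\ell_T)_++C_2n\ell_T$. ∎

**Proof of Theorem 4.1.** Work on the event of Lemma B.1, with $H=C_1S\sqrt{K/n}+56\Delta S/\alpha$. Suppose that $\|e_k\|_\infty\le E$ on $[t_1,T]$ for some $t_1\ge t_0$. We show that
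$$
\|e_t\|_\infty\le\tau E+C\mathcal E\qquad\text{for }t_1+\lceil R/\Delta\rceil\le t\le T.
$$
Iterating this from $E=R$ and $t_1=t_0$ proves the theorem.

Let $A=\tau E+2\Delta+H/\mu$, which is at most $\tau E+C\mathcal E$. By symmetry, it suffices to consider a coordinate with $e_{t,i}>A$. Let $t'\ge t_1$ be the smallest index such that $e_{k,i}>A$ on $[t',t]$.

For $t'<k\le t$, the vector $\theta_{k-1}-\theta_k^\star$ has $i$-th coordinate above $A-\Delta$ and sup-norm at most $E+\Delta$. Assumption 4.1 therefore gives $\bar g_{k,i}(\theta_{k-1})\ge H$. Also $\theta_{k,i}>\theta_{k,i}^\star$, so $\theta_{k,i}$ is not the left endpoint of its interval, and $\theta_{k,i}\le\theta_{k-1,i}-\alpha\hat u_{k,i}$. With $N=t-t'$, Lemma B.1 yields
$$
e_{t,i}\le e_{t',i}+\Delta N-2\Delta(N-C_2n\ell_T)_++C\alpha\sqrt KD\ell_T\le e_{t',i}-\Delta N+C\mathcal E .
$$
If $t'=t_1$, then $e_{t',i}\le R\le\Delta N$. Otherwise $e_{t'-1,i}\le A$, so $e_{t',i}\le A+\Delta+2\alpha\sqrt n\le\tau E+C\mathcal E$. Both cases give the claim. ∎

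## C Lower bounds and the exact dependence on $\epsilon$

Let $\ell_0=\log(1/(4\delta))$. For $\delta\le1/50$ we have $\ell/2\le\ell_0\le\ell$. We will use $(1-q)^k\ge e^{-2qk}$ for $q\le1/2$.

### C.1 Proof of Theorem 3.3

All samples will lie on the line spanned by $(1,\dots,1)/\sqrt d$, which we identify with $\mathbb R$. Assumption 2.2 then reads $\mathbb E|X_t-\theta_t^\star|^p\le\bar\sigma^p$, where $\bar\sigma=\sqrt d\,\sigma/\mu$.

(1) Put $r=r_p(\ell)$, $\ k=\lfloor r/(8\Delta)\rfloor\ge\ell$ and $q=\ell_0/(2k)\le1/2$. Consider the two problems
$$
\theta_t^\star=\pm\Delta(t-T+k)_+,\qquad X_t=\theta_t^\star I_t/q\qquad(t\le T),
$$
where the $I_t$ are independent Bernoulli$(q)$ variables. Both are admissible, because
$$
\mathbb E|X_t-\theta_t^\star|^p\le2(k\Delta)^pq^{1-p}\le8\bar\sigma^p(k\Delta/r)^{2p-1}\le\bar\sigma^p .
$$
In both problems, all samples vanish with probability $(1-q)^k\ge4\delta$. Given this event, the estimator has the same law in the two problems, while the targets are $2k\Delta$ apart. For one sign, the error is therefore at least $k\Delta\ge r/16$ with probability at least $2\delta$.

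(2) Put $r=\min\{R/4,r_p(\delta^{-1/(p-1)})\}\ge\Delta$ and $k=\lfloor r/\Delta\rfloor$. The SGD update is $\theta_t=\mathcal P_\Theta((1-\gamma)\theta_{t-1}+\gamma X_t)$ for some $\gamma>0$.

If $\gamma\le1/(2k)$, take $X_t=\theta_t^\star=\Delta(t-T+k)_+$. Each of the last $k$ steps has length at most $\Delta/2$, so $|e_T|\ge k\Delta/2\ge r/4$.

Otherwise let $\theta_t^\star=0$, $\ N=\lceil1/(2\gamma)\rceil\le k$ and $q=4\delta/N$. In each of the last $N$ steps, let $X_t=\pm\bar\sigma q^{-1/p}$ with probability $q/2$ each. In all other cases let $X_t=0$. Exactly one sample is nonzero with probability at least $4\delta(1-4\delta)>\delta$. The later steps shrink the iterate by at most a factor of two, since $\gamma(N-1)\le1/2$. On this event,
$$
|e_T|\ge\tfrac12\min\{R/2,\ \gamma\bar\sigma q^{-1/p}\}.
$$
Finally, $\gamma\bar\sigma q^{-1/p}\ge\frac18\bar\sigma(\Delta/r)^{1-1/p}\delta^{-1/p}\ge r/8$. ∎

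### C.2 Proof of Theorem 4.2

Rescaling parameters and gradients, we may take $\mu=\sigma=1$. Then $\omega=\Delta\ell$, and
$$
\omega^{1/3}\le r_\epsilon\le1,\qquad \omega\le r_\epsilon^3(r_\epsilon+\epsilon)\le2\omega.\tag{C.1}
$$

*Upper bound.* Apply Theorem 4.1 with $\tau=0$, $S=3$, $n=2K/r_\epsilon^2$ and $\alpha=\Delta/r_\epsilon$. The condition on $\delta$ gives $\ell_T\le3\ell$. By (C.1),
$$
\mathcal E\lesssim r_\epsilon+\frac\omega{r_\epsilon^2}+\frac\omega{r_\epsilon^2(r_\epsilon+\epsilon)}\lesssim r_\epsilon .
$$
Since $n\le2K\Delta^{-2/3}$, the burn-in time $t_0+\lceil2/\Delta\rceil$ is at most $T/2$.

*Lower bound.* Let $r=c_1r_\epsilon$ with $c_1=1/(30K^{1/3})$. For small $\omega$ we have $\Delta\le r\le1/30$. Let
$$
\mathcal A=\Big\{\max_{T/2\le t\le T}|e_t|\le r\Big\}.
$$
For each $(\alpha,\beta_2)$, we construct a location problem with $\mathbb P(\mathcal A^c)>\delta$.

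*Case 1: $\alpha\le\Delta/(120r)$.* Here noise slows Adam down. Let $k=\lceil4r/\Delta\rceil$, so that $k\le5r/\Delta\le T/4$. Take
$$
\theta_t^\star=\Delta(t-T+k)_+,\qquad X_t=\theta_t^\star-\xi_t,
$$
where $\xi_t=0$ for $t\le\lceil T/2\rceil$ and the later $\xi_t$ are independent uniform signs.

Let $\hat m_t^0,\hat v_t^0,\hat u_t^0$ be Adam's quantities computed from the inputs $\xi_t$ in place of $g_t$. Then $|\hat m_t^0|\le1$. For $t>T-k$, the noisy steps include the most recent quarter of all steps. The weights in $\hat v_t^0$ increase with time and sum to one, so $\hat v_t^0\ge1/4$.

On $\mathcal A$, we have $|g_t-\xi_t|\le2r$ for all $t\le T$. Hence $|\hat m_t-\hat m_t^0|\le2r$ and $|\sqrt{\hat v_t}-\sqrt{\hat v_t^0}|\le2r$. It follows that $|\hat u_t-\hat u_t^0|\le24r$ for $t>T-k$. The projection is inactive, since $|\theta_t|\le6r<1$. Thus, on $\mathcal A$,
$$
2r\le\theta_T-\theta_{T-k}\le-\alpha\sum_{t=T-k+1}^T\hat u_t^0+24\alpha kr\le-\alpha\sum_{t=T-k+1}^T\hat u_t^0+r .
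$$
The sum must therefore be strictly negative on $\mathcal A$. Its law is symmetric, so $\mathbb P(\mathcal A)\le1/2$.

*Case 2: $\alpha>\Delta/(120r)$.* Here skewed noise, arriving after a quiet period, drives Adam away. Let $\theta_t^\star=0$, $\ q=4r^2$ and $k=\lfloor\ell_0/(2q)\rfloor$. Then
$$
\frac{\ell}{32r^2}\le k\le\frac{\omega^{1/3}}{8c_1^2\Delta}\le\frac T2 .
$$
Take $X_t=0$ for $t\le T-k$. For later $t$, let $X_t=2r$ with probability $1-q$, and $X_t=-2r(1-q)/q$ otherwise. These samples have mean zero and variance at most one.

With probability at least $4\delta$, the last $k$ samples all equal $2r$. Suppose that this happens and that $\mathcal A$ holds. In each of these steps $g_t\in[-3r,-r]$, and all earlier gradients are zero. Hence $\hat m_t\le-r/K$ and $\hat v_t\le9r^2$. The projection is inactive, so
$$
\theta_T\ge\frac{k\alpha r}{K(3r+\epsilon)}\ge\frac{\omega}{11520\,K\,r^2(r+\epsilon)}\ge\frac r{23040\,Kc_1^3}>r,
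$$
where the third inequality uses (C.1). This contradicts $\mathcal A$. Therefore $\mathbb P(\mathcal A^c)\ge4\delta$. ∎
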